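# Concave penalties for MPCCs without infeasible stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A MPCC becomes a DC (Difference of Convex functions) program when complementarity is replaced by a concave penalty. Among the concave Lipschitz penalties considered by Maréchal, we characterize those which have no infeasible directional stationary point on any monotone linear complementarity system. The Fischer–Burmeister function is one of them, and no piecewise linear function is. Suppose that the constraints are affine, satisfy a row sufficiency condition, and are bounded by a large box. Then, for each of these penalties and above a finite value of the parameter, the directional stationary points of the DC program are exactly the B-stationary points of the MPCC. For the Fischer–Burmeister function, this value grows at most like the square of the size of the box, and this order is attained. We deduce a DC algorithm which, on these problems, becomes feasible in finitely many iterations from any starting point and has only B-stationary accumulation points.

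**Keywords:** Complementarity constraints; DC programming; Exact penalty; Row sufficient matrices

**Mathematics Subject Classification:** 90C33, 90C26, 65K05

## 1 Introduction

A Mathematical Program with Complementarity Constraints (MPCC) contains a condition of the form $0\le y\perp z\ge0$. A standard source of such programs is bi-level optimization. Suppose that a leader chooses $x_0$ in a polyhedron, and that a follower solves the convex program

$$\min_u\ \tfrac12\langle u,Qu\rangle+\langle q+Nx_0,u\rangle\quad\text{subject to}\quad Au\le q'+N'x_0 .$$

Replacing the follower by its KKT system gives the constraints

$$Qu+q+Nx_0+A^Ty=0,\qquad z=q'+N'x_0-Au,\qquad 0\le y\perp z\ge0. \tag{1.1}$$

One way to treat them is to remove the orthogonality and to add a term $\mu\Phi(y,z)$ to the objective. If $\Phi$ is concave, the DC algorithm (DCA) applies. The penalty $\sum_i\min(y_i,z_i)$ is studied in [10, 11, 12, 13]. Maréchal [14] introduces a whole class of concave penalties, and shows that all of them preserve global minimizers under an error bound. He then builds a DCA on the Fischer–Burmeister function. His conclusion of strong stationarity assumes that the final point is feasible, and he leaves feasibility open.

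The members of this class cannot be distinguished by their global minimizers. We ask whether they can be distinguished by the points at which an algorithm stops: *which concave penalties have no infeasible stationary point?*

The closest results that we know concern smooth functions. Cottle, Pang and Venkateswaran [4] prove that a matrix is row sufficient exactly when, for every right-hand side, all KKT points of $\langle y,z\rangle$ solve the linear complementarity problem. Facchinei and Soares [6] treat the unconstrained squared Fischer–Burmeister function under a $P_0$ condition. Neither result involves an upper-level objective. With an objective, Anitescu [1] shows that a method based on $\langle y,z\rangle$ has C-stationary accumulation points when the lower level has a mixed $P$ property. That penalty is not exact in general, since its feasible stationary points are strongly stationary and a minimizer need not be.

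General results on exact penalization of stationary points, as in [5, Chapter 9], take a uniform descent property of the penalty as a hypothesis. The recent methods [9, 15] compute B-stationary points by working on feasible branches. In [15], a separate first phase looks for such a branch and may end at a stationary point of an infeasibility measure.

We show that a penalty of [14] has no infeasible directional stationary point on any monotone affine system if and only if it satisfies two elementary conditions. These conditions then give exactness for stationary points, with a finite parameter, on all row sufficient affine systems bounded by a large box. This covers (1.1), including a linear or degenerate follower, without MPCC-LICQ. It does not cover arbitrary constraints of the leader on the variables of the follower.

Section 2 fixes the class of constraints and Section 3 the class of penalties. Section 4 constructs descent directions at infeasible points. The characterization is proved in Section 5 and applied to a DCA in Section 6. Section 7 shows that the size of the parameter and the row sufficiency condition are sharp.

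## 2 Definitions and preliminary results

We write $w=(x,y,z)\in\mathbb R^n=\mathbb R^p\times\mathbb R^m\times\mathbb R^m$, where $m\ge1$ is fixed and $p\ge0$ is arbitrary. Let

$$\mathcal O:=\{w\mid y\ge0,\ z\ge0\},\qquad \Delta:=\{w\in\mathcal O\mid\langle y,z\rangle=0\}.$$

On $\mathcal O$ we have $\operatorname{dist}(w,\Delta)=\|\min(y,z)\|$, which is the distance used in the computations of [14]. Given a $C^1$ function $f$ and a nonempty polyhedron $\Omega\subset\mathcal O$, we consider the MPCC

$$\min f(w)\quad\text{subject to}\quad w\in\Omega\cap\Delta. \tag{2.1}$$

A point of $\Omega$ is *feasible* if it lies in $\Delta$. A direction $d$ is *admissible* for $\Omega$ at $w$ if $w+td\in\Omega$ for all small $t>0$.

For $w\in\mathcal O$, the set of *violated* pairs is $I(w):=\{i\mid y_iz_i>0\}$. The other pairs are *satisfied*, and those equal to $(0,0)$ are *biactive*. For $v\in\mathbb R^n$, the vector $v^I$ keeps the pairs of $v$ indexed by $I$ and has zeros elsewhere.

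For $J\subset\{1,\dots,m\}$, let $e_J$ have zero $x$-part, with $i$-th pair $(1,0)$ if $i\in J$ and $(0,1)$ otherwise. The feasible set is the union of the *branches* $\{w\in\Omega\mid\langle e_J,w\rangle=0\}$. Every feasible point close enough to a feasible point $\bar w$ lies in a branch containing $\bar w$.

**Definition 2.1.** A feasible point $\bar w$ is **B-stationary** if $\langle\nabla f(\bar w),w-\bar w\rangle\ge0$ for all $w$ in all branches containing $\bar w$.

Under MPCC-LICQ, a B-stationary point is strongly stationary [17].

**Definition 2.2.** Let $\Gamma=\{w\in\mathcal O\mid g(w)\le0,\ h(w)=0\}$ be nonempty, with $g,h$ affine. Let $\mathcal N$ be the space of all $(\xi,\eta)$ such that $(0,\xi,\eta)$ is a linear combination of the gradients of the components of $g$ and $h$. With this description, we say that $\Gamma$ is:

- **monotone** if $\langle\xi,\eta\rangle\le0$ on $\mathcal N$;
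- **of type P** if $(\xi,\eta)\in\mathcal N$ and $\xi_i\eta_i\ge0$ for all $i$ imply $\xi=\eta=0$;
- **row sufficient** if $(\xi,\eta)\in\mathcal N$ and $\xi_i\eta_i\ge0$ for all $i$ imply $\xi_i\eta_i=0$ for all $i$.

Each of the first two properties implies the third.

**Example 2.3.** For

$$\Gamma(M,q):=\{(y,z)\ge0\mid z=My+q\}$$

we have $\mathcal N=\{(-M^Tv,v)\mid v\in\mathbb R^m\}$. The three properties say that $M$ is positive semidefinite (not necessarily symmetric), a $P$-matrix, or a row sufficient matrix [3]. They persist if $q$ depends affinely on $x$ and affine constraints on $x$ are added.

In (1.1), take $x=(x_0,u)$, with any affine constraints on $x_0$. An element of $\mathcal N$ satisfies $\xi=Av$ and $Qv+A^T\eta=0$ for some $v$. Hence $\langle\xi,\eta\rangle=-\langle v,Qv\rangle\le0$, and the system is monotone.

These polyhedra are unbounded, while the convergence results of [14] concern a bounded set. We therefore add large bounds.

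**Definition 2.4.** A **truncation** of $\Gamma$ is a set $\Omega=\Gamma\cap B$, where $B$ is a polytope whose interior contains a polytope $\Gamma_0$ with $\Gamma=\Gamma_0+\operatorname{rec}\Gamma$. Here $\operatorname{rec}\Gamma$ is the recession cone.

By the Minkowski–Weyl theorem, $\Gamma\cap[-R,R]^n$ is a truncation for all large $R$.

We use two classical facts.

- **Hoffman's bound [8].** The distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation of these inequalities.
- **The Frank–Wolfe theorem [7].** A quadratic function bounded below on a nonempty polyhedron attains its minimum there.

## 3 Generalities about concave penalties

A **penalty** is a function $\Phi:\mathbb R^n\to\mathbb R$ satisfying the hypotheses of [14], which we use in the following form.

$(\mathcal H_1)$ $\Phi$ does not depend on $x$, and its zero set in $\mathcal O$ is $\Delta$.

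$(\mathcal H_2)$ $\Phi\ge c\operatorname{dist}(\cdot,\Delta)$ on $\mathcal O$, for some $c>0$.

$(\mathcal H_3)$ $\Phi$ is concave.

$(\mathcal H_4)$ $\Phi$ is Lipschitz, with constant $L_\Phi$.

Only the values on $\mathcal O$ matter, since a concave Lipschitz function on $\mathcal O$ extends to $\mathbb R^n$ by $\sup_{v\in\mathcal O}\{\Phi(v)-L_\Phi\|\cdot-v\|\}$.

**Example 3.1.** Let $\theta(s,t):=s+t-\sqrt{s^2+t^2}$. For $s,t\ge0$ one has $(2-\sqrt2)\min(s,t)\le\theta(s,t)\le\min(s,t)$. Thus

$$\Phi_0(w):=\sum_{i=1}^m\theta(y_i,z_i),\qquad \tilde\Phi_{\bar w}(w):=\sum_{\bar y_i+\bar z_i>0}\theta(y_i,z_i)+\sum_{\bar y_i+\bar z_i=0}\min(y_i,z_i)$$

are penalties with $c=2-\sqrt2$, for each $\bar w\in\mathcal O$. The first is the Fischer–Burmeister penalty. We have $\Phi_0\le\tilde\Phi_{\bar w}$ on $\mathcal O$, with equality at $\bar w$.

Let $\partial^+\Phi:=-\partial(-\Phi)$, so that the directional derivative is $\Phi'(w;d)=\min_{\ell\in\partial^+\Phi(w)}\langle\ell,d\rangle$. Put

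$$\mathcal L_c:=\{(0,a,b)\mid a\ge0,\ b\ge0,\ a_i+b_i\ge c\text{ for all }i\}.$$

**Lemma 3.2.** *If $w\in\mathcal O$ and $\ell\in\partial^+\Phi(w)$, then $\ell\in\mathcal L_c$ and $\langle\ell,w\rangle\le\Phi(w)$. Moreover, $\Phi$ is nondecreasing in $(y,z)$ on $\mathcal O$.*

*Proof.* For $v\in\mathcal O$ and $t>0$,

$$c\operatorname{dist}(w+tv,\Delta)\le\Phi(w+tv)\le\Phi(w)+t\langle\ell,v\rangle .$$

Dividing by $t\to\infty$ gives $\langle\ell,v\rangle\ge c\operatorname{dist}(v,\Delta)$, hence $\ell\in\mathcal L_c$. Next, $0=\Phi(0)\le\Phi(w)-\langle\ell,w\rangle$. Monotonicity follows from the nonnegativity of the supergradients. $\square$

**Definition 3.3.** Let $\mu>0$. A point $w\in\Omega$ is **stationary** for $f+\mu\Phi$ on $\Omega$ if $\langle\nabla f(w),d\rangle+\mu\Phi'(w;d)\ge0$ for every admissible $d$. A **trap** of $\Phi$ on $\Omega$ is an infeasible point which is stationary for $\Phi$ alone.

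Stationarity is equivalent to the DC optimality condition

$$\partial(-\mu\Phi)(w)\subset\nabla f(w)+N_\Omega(w).$$

In particular, $\bar w$ passes the stopping test of the algorithm DCAC-MPCC of [14] exactly when it is stationary for $f+\mu\tilde\Phi_{\bar w}$.

We measure descent by

$$r_\Phi(w;\Omega):=\sup\{-\Phi'(w;d)\mid d\text{ admissible for }\Omega\text{ at }w,\ \|d\|\le1\}.$$

Every stationary point of $f+\mu\Phi$ satisfies

$$\mu\,r_\Phi(w;\Omega)\le\|\nabla f(w)\|. \tag{3.1}$$

The next lemma shows that a truncation creates no trap.

**Lemma 3.4.** *Let $\Omega=\Gamma\cap B$ be a truncation, and suppose that $B$ contains all points within distance $\rho>0$ of $\Gamma_0$. For every penalty and every $w\in\Omega$,*

$$r_\Phi(w;\Omega)\ge\frac{\rho}{\operatorname{diam}B}\,r_\Phi(w;\Gamma).$$

*Proof.* Choose $w_0\in\Gamma_0$ with $w-w_0\in\operatorname{rec}\Gamma\subset\mathcal O$. Let $d$ be admissible for $\Gamma$ with $\|d\|\le1$, and set $d':=\rho d+w_0-w$. It is admissible for $\Gamma$, as a sum of two admissible directions. Since $w+d'=w_0+\rho d\in B$, it is admissible for $\Omega$ and $\|d'\|\le\operatorname{diam}B$. The $(y,z)$-part of $w_0-w$ is nonpositive, so Lemma 3.2 gives $\Phi'(w;d')\le\rho\,\Phi'(w;d)$. $\square$

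## 4 Descent directions at infeasible points

Near the feasible set, no assumption on the polyhedron is needed. We use the familiar device of splitting a vector at a large gap between the sizes of its entries.

**Proposition 4.1.** *Let $\Omega\subset\mathcal O$ be a nonempty polyhedron and let $c>0$. There exist $\delta,\sigma>0$ with the following property. If $w\in\Omega$, $\ell\in\mathcal L_c$ and $\langle\ell,w\rangle\le\delta$, then some $w'\in\Omega\cap\Delta$ satisfies*

$$\langle\ell,w'-w\rangle\le-\sigma\|w'-w\|. \tag{4.1}$$

*Consequently, for every penalty with constant $c$ and every $w\in\Omega$ with $0<\Phi(w)\le\delta$,*

$$r_\Phi(w;\Omega)\ge\sigma\qquad\text{and}\qquad\sigma\operatorname{dist}(w,\Omega\cap\Delta)\le\Phi(w). \tag{4.2}$$

*Proof.* For a set $S$ of coordinates of $(y,z)$, put $|w|_S:=\sum_{s\in S}w_s$. This linear function attains its minimum on $\Omega$. Choose $\delta_0>0$ smaller than all those minima which are positive. By Hoffman's bound there is $H\ge1$ such that, whenever $w\in\Omega$ and $|w|_S\le\delta_0$, some $w'\in\Omega$ satisfies

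$$|w'|_S=0,\qquad\|w'-w\|\le H|w|_S. \tag{4.3}$$

Set $t_j:=\frac c2(2H\sqrt m)^{-j}$, $\delta:=t_m\delta_0$ and $\sigma:=t_m/(2H)$.

Each pair of $\ell$ has an entry at least $t_0$. So one of the $m+1$ intervals $[t_{j+1},t_j)$, $0\le j\le m$, contains no entry of $\ell$. Fix such a $j$ and let $S:=\{s\mid\ell_s\ge t_j\}$. Then $|w|_S\le\delta/t_j\le\delta_0$, and (4.3) gives a point $w'$. It is feasible because $S$ meets every pair. At most $m$ coordinates of $(y,z)$ lie outside $S$, so

$$\langle\ell,w'-w\rangle\le-t_j|w|_S+t_{j+1}\sqrt m\,\|w'-w\|\le-\frac{t_j}{2H}\|w'-w\|.$$

This proves (4.1).

For (4.2), take $\ell\in\partial^+\Phi(w)$ and use Lemma 3.2. We have $w'\ne w$ and $\Phi'(w;w'-w)\le\langle\ell,w'-w\rangle$, which gives the first inequality. The second follows from $\sigma\|w'-w\|\le\langle\ell,w\rangle\le\Phi(w)$. $\square$

Away from the feasible set, we look for a direction which keeps every satisfied pair satisfied. The sign argument below is that of [4], applied to a tangent problem.

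**Proposition 4.2.** *Let $\Gamma$ be row sufficient. There exists $\gamma>0$ with the following property. Let $w\in\Gamma\setminus\Delta$, $I=I(w)$, and $\ell=(0,a,b)$ with $a,b\ge0$. Then there is an admissible direction $d$, with $\|d\|\le1$, such that $I(w+td)=I$ for small $t>0$ and*

$$\langle\ell^I,d\rangle\le-\gamma\sum_{i\in I}\min(a_i,b_i).$$

*If $\Gamma$ is of type P, the right-hand side can be replaced by $-\gamma\|\ell^I\|$.*

*Proof.* There are finitely many patterns of zeros of $(y,z)$, so we may fix one. Let $\beta$ be the set of biactive pairs. Let $\hat D$ be the cone of all $d$ such that $\nabla g\,d=0$, $\nabla h\,d=0$ and

$$d_{y_j}=0\ \text{ if }y_j=0<z_j,\qquad d_{z_j}=0\ \text{ if }z_j=0<y_j,\qquad d_{y_j},d_{z_j}\ge0\ \text{ if }j\in\beta.$$

Let $D:=\{d\in\hat D\mid d_{y_j}d_{z_j}=0\text{ for }j\in\beta\}$. Every $d\in D$ is admissible and keeps $I(w+td)=I$ for small $t>0$. Define

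$$G:=\{v\mid v=v^I\ge0,\ \langle v,d\rangle\ge0\text{ for all }d\in D\}.$$

**Step 1: every $v\in G$ is nonnegative on $\hat D$.** Otherwise the polyhedron $\{d\in\hat D\mid\langle v,d\rangle=-1\}$ is nonempty. By the Frank–Wolfe theorem, the nonnegative function $\sum_{j\in\beta}d_{y_j}d_{z_j}$ has a minimizer $d$ on it. The KKT conditions give $\lambda\in\mathbb R$ and $(\xi,\eta)\in\mathcal N$ such that:

- for $i\in I$, $(\xi_i,\eta_i)=\lambda(v_{y_i},v_{z_i})$;
- for $j\notin I\cup\beta$, one of $\xi_j,\eta_j$ is zero;
- for $j\in\beta$, $(\xi_j,\eta_j)=(d_{z_j}-\nu_j,\ d_{y_j}-\nu_j')$, where $\nu_j,\nu'_j\ge0$ and $\nu_jd_{y_j}=\nu_j'd_{z_j}=0$.

In the last case $\xi_j\eta_j=d_{y_j}d_{z_j}+\nu_j\nu'_j$. Thus all the products $\xi_i\eta_i$ are nonnegative, and row sufficiency makes them zero. Hence $d\in D$. This contradicts $v\in G$, because $\langle v,d\rangle=-1$.

**Step 2: $G\subset\Delta$, and $G=\{0\}$ in type P.** Let $v\in G$. By Step 1 and Farkas' lemma, there is $(\xi,\eta)\in\mathcal N$ which agrees with $v$ on the pairs in $I$, has a zero entry in each pair outside $I\cup\beta$, and is nonpositive on the pairs in $\beta$. All its products are nonnegative, and Definition 2.2 gives the claim.

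**Step 3: the estimate.** The set $D$ is a finite union of polyhedral cones. Let $d^1,\dots,d^K\in D$ consist of $0$ and of unit generators of these cones. In the definition of $G$ it suffices to test these vectors. Hoffman's bound gives a constant $H>0$, independent of $\ell$, such that

$$\operatorname{dist}(\ell^I,G)\le H\max_k\,\bigl(-\langle\ell^I,d^k\rangle\bigr).$$

By Step 2, the left-hand side is at least $m^{-1/2}\sum_{i\in I}\min(a_i,b_i)$, and it equals $\|\ell^I\|$ in type P. A maximizing $d^k$ is the required direction. $\square$

## 5 A characterization of the penalties without traps

We introduce two further hypotheses. They do not require $\Phi$ to be separable, homogeneous or smooth.

$(\mathcal H_5)$ For $w\in\mathcal O$, the value $\Phi(w)$ does not change when a satisfied pair is replaced by $(0,0)$.

$(\mathcal H_6)$ $\Phi(w+e_J)>\Phi(w)$ for every $w\in\mathcal O\setminus\Delta$ and every $J\subset\{1,\dots,m\}$.

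Suppose that $\mathcal H_5$ holds and that $\Gamma$ is row sufficient. Let $w\in\Gamma\setminus\Delta$ and $\ell=(0,a,b)\in\partial^+\Phi(w)$. For small $t>0$, the direction of Proposition 4.2 satisfies

$$\Phi(w+td)=\Phi(w+td^I)\le\Phi(w)+t\langle\ell^I,d\rangle.$$

Therefore

$$r_\Phi(w;\Gamma)\ge\gamma\sum_{i\in I(w)}\min(a_i,b_i). \tag{5.1}$$

In type P, Lemma 3.2 gives in the same way

$$r_\Phi(w;\Gamma)\ge\gamma c/\sqrt2. \tag{5.2}$$

The converse statements rest on the following construction.

**Lemma 5.1.** *Let $\bar w=(\bar y,\bar z)\ge0$ and $\langle\xi,\eta\rangle<0$. There exist a symmetric positive definite $M$ and a vector $q$ such that $\bar w\in\Gamma(M,q)$ and $\langle\xi,y\rangle+\langle\eta,z\rangle$ is constant on $\Gamma(M,q)$.*

*Proof.* The BFGS matrix

$$M:=\mathrm{Id}-\frac{\eta\eta^T}{\|\eta\|^2}+\frac{\xi\xi^T}{|\langle\xi,\eta\rangle|}$$

is positive definite and satisfies $M\eta=-\xi$. Take $q:=\bar z-M\bar y$. $\square$

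We first isolate the role of $\mathcal H_5$.

**Theorem 5.2.** *For a penalty $\Phi$, the following statements are equivalent.*

1. *$\Phi$ has no trap on any $\Gamma(M,q)$ with $M$ symmetric positive definite.*
2. *$\Phi$ satisfies $\mathcal H_5$.*
3. *For every $\Gamma$ of type P, $\inf_{w\in\Gamma\setminus\Delta}r_\Phi(w;\Gamma)>0$.*

*Proof.* Inequality (5.2) gives $2\Rightarrow3$, and $3\Rightarrow1$ follows from Example 2.3.

Suppose that $\mathcal H_5$ fails. Then, for some $j$, $\Phi$ depends on $y_j$ on the face $Z:=\{(y,z)\ge0\mid z_j=0\}$, or the same holds with $y$ and $z$ exchanged. The two cases are treated alike, so consider the first.

The restriction of $\Phi$ to $Z$ is Lipschitz and nondecreasing. Hence it is differentiable at some $\bar w$ in the relative interior of $Z$ at which $\partial\Phi/\partial y_j>0$. In particular $\Phi(\bar w)>0$. Let $(\xi,\eta)$ be the gradient of this restriction at $\bar w$, completed by $\eta_j:=-t$. Since $\xi_j>0$, we have $\langle\xi,\eta\rangle<0$ for large $t>0$.

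Take $M,q$ from Lemma 5.1. An admissible direction $d$ at $\bar w$ has $d_{z_j}\ge0$. Let $\hat d$ be $d$ with this entry set to zero. By monotonicity,

$$\Phi'(\bar w;d)\ge\Phi'(\bar w;\hat d)=\langle(\xi,\eta),d\rangle+td_{z_j}=td_{z_j}\ge0.$$

So $\bar w$ is a trap. $\square$

The next theorem is the main result.

**Theorem 5.3.** *For a penalty $\Phi$, the following statements are equivalent.*

1. *$\Phi$ has no trap on any monotone polyhedron.*
2. *$\Phi$ satisfies $\mathcal H_5$ and $\mathcal H_6$.*
3. *For every truncation $\Omega$ of a row sufficient polyhedron, there exists $C>0$ with the following property. If $\|\nabla f\|\le L$ on $\Omega$ and $\mu>CL$, then the stationary points of $f+\mu\Phi$ on $\Omega$ are exactly the B-stationary points of (2.1).*

*Proof.* $1\Rightarrow2$. Hypothesis $\mathcal H_5$ follows from Theorem 5.2. Suppose that $\mathcal H_6$ fails, so that $\Phi(w+e_J)=\Phi(w)>0$ for some $w\in\mathcal O$ and some $J$. The function $t\mapsto\Phi(w+te_J)$ is concave and nondecreasing on $[0,\infty)$, so it is constant.

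Let $\Gamma\subset\mathcal O$ be defined by fixing, at their values in $w$, the $m$ coordinates of $(y,z)$ in which $e_J$ vanishes. Each element of $\mathcal N$ has a zero in every pair, so $\Gamma$ is monotone. For a point of $\Gamma$ near $w+e_J$, the $(y,z)$-part lies between those of $w$ and $w+2e_J$. Thus $\Phi$ is constant and positive on a neighborhood of $w+e_J$ in $\Gamma$, and this point is a trap.

$2\Rightarrow3$. Let $\Omega$ be a truncation of $\Gamma$, and take $\delta,\sigma$ from Proposition 4.1 for $\Omega$. Put

$$\omega(w):=\min_J\ \bigl(\Phi(w+e_J)-\Phi(w)\bigr).$$

Let $w\in\Omega\setminus\Delta$, $I=I(w)$ and $(0,a,b)\in\partial^+\Phi(w)$. We choose $J$ pair by pair. In a violated pair, $e_J$ selects the coordinate corresponding to $\min(a_i,b_i)$. In a satisfied pair, it selects a coordinate whose partner is zero in $w$. The satisfied pairs of $w$ are then satisfied in $w+e_J$, and $\mathcal H_5$ gives

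$$\omega(w)\le\Phi\bigl(w+(e_J)^I\bigr)-\Phi(w)\le\sum_{i\in I}\min(a_i,b_i).$$

By $\mathcal H_6$ and continuity, $\omega$ has a positive lower bound on the compact set $\{w\in\Omega\mid\Phi(w)\ge\delta\}$. By (5.1) and Lemma 3.4, so does $r_\Phi(\cdot\,;\Omega)$. Together with (4.2), this gives $\sigma_1\in(0,\sigma]$ such that

$$r_\Phi(w;\Omega)\ge\sigma_1\quad\text{for all }w\in\Omega\setminus\Delta.$$

Set $C:=1/\sigma_1$ and let $\mu>CL$. By (3.1), every stationary point is feasible. It is B-stationary because $\Phi$ vanishes on each branch.

Conversely, let $\bar w$ be B-stationary. Let $w\in\Omega$ be close to $\bar w$, and let $w'$ be a nearest feasible point to $w$. Then $w'$ lies in a branch containing $\bar w$, and (4.2) gives

$$\langle\nabla f(\bar w),w-\bar w\rangle+\mu\Phi(w)\ge\langle\nabla f(\bar w),w'-\bar w\rangle+(\mu\sigma-L)\|w-w'\|\ge0.$$

Since $\Phi(\bar w)=0$, the point $\bar w$ is stationary.

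$3\Rightarrow1$. A trap on $\Gamma$ is a trap on any truncation containing it. Apply statement 3 with $f=0$. $\square$

**Corollary 5.4.**

1. *A penalty of the form $\sum_i\varphi(y_i,z_i)$ satisfies the statements of Theorem 5.3 if and only if $\varphi$ is strictly increasing in each variable on $(0,\infty)^2$. In particular, $\Phi_0$ does.*
2. *No penalty which is a minimum of finitely many affine functions satisfies them.*

*Proof.* 1. By $\mathcal H_1$, $\varphi$ vanishes on the two half-axes, so $\mathcal H_5$ holds. Strict monotonicity gives $\mathcal H_6$. If strict monotonicity fails, then concavity and monotonicity make $\varphi$ constant on a horizontal or vertical half-line in $(0,\infty)^2$. A point whose only nonzero pair lies on this half-line violates $\mathcal H_6$.

2. Let $w\in\mathcal O\setminus\Delta$. Since $te_J\in\Delta$, we have $0<\Phi(w+te_J)\le L_\Phi\|w\|$ for $t\ge0$. A bounded piecewise linear function of $t$ is eventually constant, so $\mathcal H_6$ fails. $\square$

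For the Fischer–Burmeister function we can bound the parameter. The result also covers the stopping test of [14].

**Theorem 5.5.** *Let $\Gamma$ be row sufficient and $\Omega_R:=\Gamma\cap[-R,R]^n$. There exist $C,R_0>0$, depending only on $\Gamma$, with the following property. Suppose that $R\ge R_0$, $\|\nabla f\|\le L$ on $\Omega_R$, and*

$$\mu>CLR^2.$$

*Then every $\bar w\in\Omega_R$ which is stationary for $f+\mu\Phi_0$, or for $f+\mu\tilde\Phi_{\bar w}$, is feasible and B-stationary.*

*Proof.* By Example 3.1, the first stationarity implies the second. Put $\Phi:=\tilde\Phi_{\bar w}$, which satisfies $\mathcal H_5$, and suppose that $\bar w\notin\Delta$. Take $\delta,\sigma$ from Proposition 4.1 for $\Gamma$ and $c=2-\sqrt2$.

If $\Phi(\bar w)\le\delta$, then $r_\Phi(\bar w;\Gamma)\ge\sigma$. Otherwise some pair satisfies $\min(\bar y_i,\bar z_i)>\delta/m$. Let $\tau:=\|(\bar y_i,\bar z_i)\|\le\sqrt2R$. Then $(a_i,b_i)=\nabla\theta(\bar y_i,\bar z_i)$ satisfies

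$$\min(a_i,b_i)=1-\frac{\max(\bar y_i,\bar z_i)}\tau\ge\frac{\min(\bar y_i,\bar z_i)^2}{2\tau^2}\ge\frac{\delta^2}{4m^2R^2},$$

and (5.1) applies.

Choose $R_0\ge1$ with $\Gamma_0\subset[-R_0/2,R_0/2]^n$. Lemma 3.4 with $\rho=R/2$ gives, in both cases,

$$r_\Phi(\bar w;\Omega_R)\ge\frac1{4\sqrt n\,R^2}\min\Bigl\{\sigma,\frac{\gamma\delta^2}{4m^2}\Bigr\}=:\frac1{CR^2}.$$

This contradicts (3.1). So $\bar w$ is feasible, and it is B-stationary because $\Phi$ vanishes on each branch. $\square$

## 6 A DCA which reaches the feasible set

Let $\Omega\subset\mathcal O$ be a nonempty polytope, and let $f=f_1-f_2$ with $f_1,f_2$ convex and $C^1$. Put

$$F_v(w):=f_1(w)-f_2(v)-\langle\nabla f_2(v),w-v\rangle,\qquad L_1:=\max_{v,w\in\Omega}\|\nabla f_1(w)-\nabla f_2(v)\|.$$

For $v\in\Omega$, the function $F_v$ is convex and $L_1$-Lipschitz on $\Omega$. It satisfies $F_v\ge f$, $F_v(v)=f(v)$ and $\nabla F_v(v)=\nabla f(v)$.

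For $\varepsilon\ge0$ and $w\in\Omega$, let $\mathcal G_\varepsilon(w)$ be the finite set of vectors $(0,a,b)$ in which each pair $(a_i,b_i)$ is one of the following:

- $\nabla\theta(y_i,z_i)$, allowed if $(y_i,z_i)\ne(0,0)$;
- $(1,0)$ or $(0,1)$, allowed if $\|(y_i,z_i)\|\le\varepsilon$.

Each $\ell\in\mathcal G_\varepsilon(w)$ belongs to $\mathcal L_{2-\sqrt2}$ and satisfies $\Phi_0\le\langle\ell,\cdot\rangle$ on $\mathcal O$. Moreover,

$$\langle\ell,w\rangle=\Phi_0(w)\ \text{ for }\ell\in\mathcal G_0(w),\qquad\tilde\Phi_w'(w;d)=\min_{\ell\in\mathcal G_0(w)}\langle\ell,d\rangle. \tag{6.1}$$

The following scheme combines the linearizations of [14] with the $\varepsilon$-active pieces of Pang, Razaviyayn and Alvarado [16].

**DCA with nearly biactive pairs**

**Step 0:** Choose $w^0\in\Omega$, $\varepsilon>0$ and $\mu>0$. Set $k=0$.

**Step 1:** For each $\ell\in\mathcal G_\varepsilon(w^k)$, minimize $F_{w^k}(w)+\mu\langle\ell,w\rangle$ over $w\in\Omega$.

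**Step 2:** Let $\ell^k$ give the smallest optimal value, and let $w^{k+1}$ be a corresponding minimizer. Increase $k$ by one and return to Step 1.

**Theorem 6.1.** *There exist $\delta_1,C,N>0$, depending only on $\Omega$ and $\varepsilon$, such that the following statements hold for $\mu>CL_1$.*

1. *If $\Phi_0(w^k)\le\delta_1$ for some $k$, then all later iterates are feasible. Every accumulation point is then B-stationary, and strongly stationary if MPCC-LICQ holds there.*
2. *If $\Omega$ is a truncation of a row sufficient polyhedron, then for every $w^0\in\Omega$ there is $k\le N$ with $\Phi_0(w^k)\le\delta_1$.*

*Proof.* Define

$$\psi(w):=\min\{\langle\ell,w'\rangle\mid\ell\in\mathcal G_\varepsilon(w),\ w'\in\Omega\}.$$

By (6.1), $\psi\le\Phi_0$. The choice in Step 2 gives

$$\Phi_0(w^{k+1})\le\langle\ell^k,w^{k+1}\rangle\le\psi(w^k)+\frac{L_1\operatorname{diam}\Omega}{\mu}. \tag{6.2}$$

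1. Take $\delta,\sigma$ from Proposition 4.1 with $c=2-\sqrt2$. Set $\delta_1:=\delta/2$ and require $C\ge\max\{1/\sigma,\ \operatorname{diam}\Omega/\delta_1\}$.

If $\Phi_0(w^k)\le\delta_1$, then (6.2) gives $\langle\ell^k,w^{k+1}\rangle\le\delta$. Let $w'$ be the feasible point given by (4.1). Replacing $w^{k+1}$ by $w'$ changes the objective of its subproblem by at most $(L_1-\mu\sigma)\|w'-w^{k+1}\|$. Optimality forces $w^{k+1}=w'$. By induction, all later iterates are feasible.

From then on, (6.1) gives $f(w^{k+1})\le f(w^k)$. Let a subsequence converge to $\bar w$. This point is feasible, and the whole sequence $f(w^k)$ tends to $f(\bar w)$.

Let $\langle e_J,\bar w\rangle=0$. We claim that $e_J\in\mathcal G_\varepsilon(w^k)$ for large $k$ in the subsequence. A pair which is biactive at $\bar w$ has norm at most $\varepsilon$ at $w^k$. Any other pair of $w^k$ lies on the same open half-axis as at $\bar w$, where $\nabla\theta$ equals the corresponding pair of $e_J$. This proves the claim.

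Hence $f(w^{k+1})\le F_{w^k}(w)$ for every $w$ in the branch of $J$. In the limit, $F_{\bar w}(\bar w)\le F_{\bar w}(w)$ on this branch, so $\langle\nabla f(\bar w),w-\bar w\rangle\ge0$ there. Thus $\bar w$ is B-stationary.

2. Let $\bar w\in\Omega\setminus\Delta$. Both entries of $\nabla\theta$ are positive at a violated pair. By (5.1) and Lemma 3.4, $\tilde\Phi_{\bar w}$ has an admissible descent direction at $\bar w$. By (6.1), there are $\ell\in\mathcal G_0(\bar w)$ and $w'\in\Omega$ with $\langle\ell,w'\rangle<\Phi_0(\bar w)$.

Since $\varepsilon>0$, the distance from $\ell$ to $\mathcal G_\varepsilon(w)$ tends to zero as $w\to\bar w$. Thus $\Phi_0-\psi$ has a positive lower bound near $\bar w$. By compactness there is $\kappa>0$ such that

$$\psi\le\Phi_0-2\kappa\quad\text{on }\{w\in\Omega\mid\Phi_0(w)\ge\delta_1\}.$$

Require also $C\ge\operatorname{diam}\Omega/\kappa$. By (6.2), each iteration lowers $\Phi_0$ by at least $\kappa$ as long as $\Phi_0(w^k)>\delta_1$. We may take $N:=1+\max_\Omega\Phi_0/\kappa$. $\square$

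Unlike [14, Theorem 6.6], this theorem does not assume that the set of critical points is finite, and the algorithm never needs the exact limit of an inner sequence. The number of subproblems in one iteration is exponential in the number of nearly biactive pairs, and we claim no polynomial bound on $N$.

## 7 Examples showing that the results are sharp

### 7.1 The size of the parameter

In [14], global minimizers are preserved for $\mu>L/(c\alpha)$, where

$$\alpha:=\inf_{w\in\Omega\setminus\Delta}\frac{\operatorname{dist}(w,\Delta)}{\operatorname{dist}(w,\Omega\cap\Delta)}.$$

For stationary points, no penalty achieves this order.

**Proposition 7.1.** *Let $\Gamma=\{(y,z)\mid y\ge0,\ z=\mathbf 1\}$, which is monotone. Let $R>1$ and $f(w)=-y_1$, so that $L=1$ and $\alpha=1/R$ on $\Omega_R$. For every penalty there are $\mu_R\in(0,\infty]$, with $\mu_R/R\to\infty$, such that $f+\mu\Phi$ has an infeasible stationary point on $\Omega_R$ whenever $0<\mu<\mu_R$. For $\Phi_0$ one has $\mu_R>2R^2$.*

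*Proof.* The only feasible point is $(0,\mathbf1)$, so $\alpha=\inf\|\min(y,\mathbf 1)\|/\|y\|=1/R$.

Let $\chi(t)$ be the value of $\Phi$ at $y=(t,0,\dots,0)$, $z=\mathbf1$, and let $\bar w$ be the point with $t=R$. The function $\chi$ is concave, nondecreasing and bounded by $L_\Phi$ on $[0,\infty)$. Its left derivative therefore satisfies

$$0\le R\chi'_-(R)\le2\bigl(\chi(R)-\chi(R/2)\bigr)\longrightarrow0.$$

An admissible direction at $\bar w$ has $d_z=0$, $d_{y_1}\le0$ and $d_{y_j}\ge0$ for $j>1$. By monotonicity, the derivative of $f+\mu\Phi$ along it is at least $(\mu\chi'_-(R)-1)d_{y_1}$. So we can take $\mu_R:=1/\chi'_-(R)$. For $\Phi_0$, we have $\chi'_-(R)=1-R/\sqrt{1+R^2}<1/(2R^2)$. $\square$

Thus the order $R^2$ in Theorem 5.5 is attained. For $m=1$ and $R/(2-\sqrt2)<\mu\le2R^2$, the example satisfies all the hypotheses of [14, Theorem 6.6], with $f_2=\frac12\|\cdot\|^2$. The critical set is finite because $f+\mu\Phi_0$ is smooth and strictly concave on a segment. Yet $\bar w$ is an infeasible strict local minimizer which passes the stopping test.

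### 7.2 The class of matrices

Row sufficiency is invariant under positive diagonal scalings. We show that, up to these scalings, it is necessary.

Recall the following facts from [3]. A $P_0$-matrix has nonnegative principal minors. For such a matrix and $v\ne0$, there is $k$ with $v_k\neq0$ and $v_k(M^Tv)_k\ge0$. A principal pivot on a nonsingular principal block rewrites $z=My$ after exchanging $y_k$ and $z_k$ for the indices of that block, and it preserves the $P_0$ property.

The next lemma is a form of the criterion of Cottle and Guu [2]. We include a proof.

**Lemma 7.2.** *If a $P_0$-matrix is not row sufficient, then it or one of its principal pivotal transforms has entries $M_{ii}=M_{ji}=0\ne M_{ij}$.*

*Proof.* Assume that this pattern never occurs, a property inherited by principal submatrices. We prove row sufficiency by induction on the order, the order one being clear. Let $(\xi,\eta)=(-M^Tv,v)$ have nonnegative products. If some $\eta_k=0$, we delete the index $k$ and use the induction hypothesis.

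Otherwise the $P_0$ property gives $k$ with $\xi_k=0$, and there are three cases.

- If row $k$ is zero, replacing $v_k$ by zero changes no product.
- If $M_{kk}\ne0$, we pivot on $\{k\}$.
- If $M_{kk}=0\ne M_{kj}$ for some $j$, then $M_{jk}\ne0$, and we pivot on $\{k,j\}$.

A pivot exchanges $\xi_k$ and $\eta_k$ and preserves all products. In each case we are reduced to $\eta_k=0$. $\square$

**Theorem 7.3.** *Suppose that $M$ is not row sufficient.*

1. *There are positive diagonal matrices $E,E'$ and a vector $q$ such that $\Phi_0$ has a trap on $\Gamma(EME',q)$.*
2. *If $M$ is a $P_0$-matrix, then every penalty satisfying $\mathcal H_5$ has an infeasible local minimizer on $\Gamma(EME^{-1},q)$, for some positive diagonal $E$ and some $q$.*

*Proof.* 1. Take $(\xi,\eta)=(-M^Tv,v)$ with nonnegative products, not all zero. After a change of sign, some pair is positive. Scaling the matrix replaces this vector by $(E'\xi,E^{-1}\eta)$, so we may assume that all its nonzero entries have modulus $1-1/\sqrt2$. Define

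$$(\bar y_i,\bar z_i):=\begin{cases}(1,1)&\text{if }\xi_i>0,\ \eta_i>0,\\(1,0)&\text{if }\xi_i=0<\eta_i,\\(0,1)&\text{if }\eta_i=0<\xi_i,\\(0,0)&\text{if }\xi_i\le0,\ \eta_i\le0,\end{cases}$$

and choose $q$ so that $\bar w$ lies in the polyhedron. In each case an admissible direction satisfies

$$\theta'\bigl((\bar y_i,\bar z_i);(d_{y_i},d_{z_i})\bigr)\ge\xi_id_{y_i}+\eta_id_{z_i}.$$

The right-hand sides sum to zero, so $\bar w$ is a trap.

2. Exchanges inside pairs preserve $\mathcal H_1$–$\mathcal H_5$ and commute with the scaling of pairs by $E$. By Lemma 7.2 we may assume that $M_{ii}=M_{ji}=0\ne M_{ij}$. Below, $k$ ranges over the indices other than $i,j$.

Let $E_{jj}=\tau>0$, the other diagonal entries being $1$. For $T>0$, choose $q$ so that the polyhedron contains the point $\bar w$ with

$$(\bar y_j,\bar z_j)=(1,1),\qquad(\bar y_i,\bar z_i)=(T,0),\qquad(\bar y_k,\bar z_k)=(0,T).$$

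By $\mathcal H_5$, the value $\phi:=\Phi(\bar w)>0$ does not depend on $T$. Take $T:=8\phi/c$, and put $V(w):=z_i+\sum_ky_k$.

Rows $i$ and $j$ of the system do not contain $y_i$. Solving them for $y_j$ and $z_j$ gives, on the polyhedron,

$$\|(y_j,z_j)-(1,1)\|\le C_M\,\tau\,V(w),$$

where $C_M$ depends only on $M$.

Let $w$ be a point of the polyhedron near $\bar w$, so that $\Phi(w)\le2\phi$ and $y_i,z_k\ge T/2$. Let $\ell=(a,b)\in\partial^+\Phi(w)$. Lemma 3.2 gives $a_i,b_k\le4\phi/T=c/2$, and therefore $b_i,a_k\ge c/2$.

Obtain $\hat w$ from $w$ by setting $z_i=0$, $y_k=0$ and $y_j=z_j=1$. Then $\Phi(\hat w)=\phi$ by $\mathcal H_5$, and

$$\Phi(w)-\phi\ge\langle\ell,w-\hat w\rangle\ge(c/2-L_\Phi C_M\tau)\,V(w).$$

This is nonnegative when $\tau$ is small. $\square$

**Remark 7.4.** One linearization per iteration, as in the basic DCA, does not suffice for any penalty. Let $m\ge2$, and let $\bar w$ have first pair $(0,0)$ and all other pairs $(1,1)$. Take any $\ell=(a,b)\in\partial^+\Phi(\bar w)$. By Lemma 3.2 one of $a_1,b_1$ is positive, say $a_1$. Lowering $b_1$ by a large $t$ gives $(\xi,\eta)$ with $\langle\xi,\eta\rangle<0$. On the polyhedron of Lemma 5.1 we have $\langle\ell,w-\bar w\rangle=tz_1\ge0$. So the infeasible point $\bar w$ minimizes this linearization, although $M$ is positive definite.

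## 8 Conclusion and future works

Hypotheses $\mathcal H_1$–$\mathcal H_4$ give exactness for global minimizers on polytopes. On truncations of monotone or row sufficient affine systems, $\mathcal H_5$ and $\mathcal H_6$ are precisely what must be added to obtain exactness for stationary points. This gives a reason to prefer the Fischer–Burmeister function to piecewise linear penalties. It also answers the feasibility question of [14] for these systems: feasibility can fail for a parameter allowed there, and it holds above a finite threshold, whose worst-case order is $LR^2$.

Our estimates rely on Hoffman's bound, so nonlinear convex constraints remain to be treated. It would also be useful to bound the number of infeasible iterations in Theorem 6.1 explicitly in terms of the data.

## References

[1] M. Anitescu, Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 16(1) (2005) 120–145.

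[2] R. W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra and its Applications* 170 (1992) 65–74.

[3] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[4] R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115 (1989) 231–249.

[5] Y. Cui and J.-S. Pang, *Modern Nonconvex Nondifferentiable Optimization*, SIAM (2021).

[6] F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM Journal on Optimization* 7(1) (1997) 225–247.

[7] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[8] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

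[9] Z. Hu, X. Liu, S. Zeng and J. Zhang, Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888 (2026).

[10] F. Jara-Moroni, J.-S. Pang and A. Wächter, A study of the difference-of-convex approach for solving linear programs with complementarity constraints, *Mathematical Programming* 169(1) (2018) 221–254.

[11] H. A. Le Thi and T. Pham Dinh, On solving linear complementarity problems by DC programming and DCA, *Computational Optimization and Applications* 50(3) (2011) 507–524.

[12] O. L. Mangasarian, Solution of general linear complementarity problems via nondifferentiable concave minimization, *Acta Mathematica Vietnamica* 22(1) (1997) 199–205.

[13] O. L. Mangasarian and J.-S. Pang, Exact penalty functions for mathematical programs with linear complementarity constraints, *Optimization* 42 (1997) 1–8.

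[14] M. Maréchal, A DCA for MPCCs converging to a S-stationary point.

[15] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835 (2025).

[16] J.-S. Pang, M. Razaviyayn and A. Alvarado, Computing B-stationary points of nonsmooth DC programs, *Mathematics of Operations Research* 42(1) (2017) 95–118.

[17] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25(1) (2000) 1–22.
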